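# Optimality of leveling for container storage, retrieval, and relocation in blocks of at most seven tiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leveling rule sends each stored or relocated container to a lowest available stack. It has been conjectured to minimize the expected number of relocations when every container is equally likely to be requested next. We prove this conjecture for blocks with at most seven tiers and any number of stacks, and for blocks with at most four stacks and any number of tiers. In both cases, leveling remains optimal when storage requests are interleaved with retrievals in any prescribed order, even against policies that perform housekeeping moves. Under the same retrieval model, we show that for any block with $S$ stacks, leveling exceeds the optimum by at most $(S+3)/4$ expected relocations per request. Exact optimality remains open for blocks with both eight or more tiers and five or more stacks.

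**Keywords.** OR in maritime industry; Container relocation problem; Leveling heuristic; Stochastic dynamic programming; Coupling

## 1 Introduction

A yard crane reaches a buried container only by relocating the containers above it. For import containers, the operator often learns which one is wanted only when its truck arrives. The usual response is *leveling*: whenever a container has to be put down in the block, put it on a lowest stack.

Galle, Barnhart and Jaillet (2018) build this principle into an integrated model of crane scheduling. Their cost-to-go reduces to leveling when its weight is large, and they support it with the experimental observation that leveling seems to be optimal when requests arrive one at a time. For a bay that is only being emptied, this observation is a conjecture of Galle, Manshadi et al. (2018).

This paper proves the conjecture for blocks of at most seven tiers. That includes the whole range of three to six tiers which Galle, Barnhart and Jaillet (2018) report as typical. The theorem also covers their dynamic setting, where containers keep arriving while others leave. In these blocks, if retrievals are uniformly random and cost is measured in relocations, neither look-ahead nor housekeeping improves on leveling.

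Section 2 defines the model and Section 3 relates our results to earlier work. Section 4 proves exact optimality. Section 5 gives an additive guarantee for all block dimensions, and Section 6 concludes. Appendix A collects notation and Appendix B contains the technical proofs.

## 2 Problem description

### 2.1 Problem geometry

A block has $S\ge2$ stacks and $Z$ tiers. A *configuration* $x\in\mathbb N^S$ lists the stack heights, and $|x|$ is their sum. We write $e_i$ for the $i$-th unit vector. A *relocation* moves the top container of a stack to another stack that is not full. When $|x|=|y|$, we set
$$d(x,y)=\sum_i (x_i-y_i)^+ .$$

### 2.2 Requests

A *request sequence* $\sigma$ is a finite word in the letters $\mathsf s$ (storage) and $\mathsf r$ (retrieval). Requests are served in order.

- At a storage request, a new container is placed on a stack chosen by the operator.
- At a retrieval request, a *target* is drawn uniformly from the containers present, independently of the past, and is then revealed. The containers above it, called *blockers*, must be relocated. The target leaves as soon as it is uncovered.

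An instance $(x,\sigma)$ is *admissible* if all initial heights are at most $Z$, no retrieval is requested from an empty block, and the block never holds more than $SZ-Z+1$ containers. The last condition is the standard one that makes every retrieval possible.

### 2.3 Objective function

A *policy* knows $\sigma$ in advance and may use the whole history. It may relocate containers that block nothing, both during and between requests. Let $\mathrm{OPT}_\sigma(x)$ be the smallest expected number of relocations over all policies.

*Leveling* relocates only blockers. It puts each new container on a lowest stack, and each blocker on a lowest stack other than the one it comes from. Its expected number of relocations is denoted by $V_\sigma(x)$. This is a symmetric function of $x$ and does not depend on how ties are broken.

On an admissible instance, leveling never exceeds height $Z$. We therefore define $V_\sigma$ without a height limit, on all configurations with enough containers for $\sigma$.

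**Example.** Let $S=3$, and retrieve the bottom container of the last stack of $(2,1,2)$. Leveling produces $(2,2,0)$, and the other choice produces $(3,1,0)$. If leveling is used afterwards, the next three retrievals have these expected costs:

| Configuration | First | Second | Third | Total |
|---|---|---|---|---|
| $(2,2,0)$ | $1/2$ | $1/3$ | $1/6$ | $1$ |
| $(3,1,0)$ | $3/4$ | $5/12$ | $1/8$ | $31/24$ |

The level configuration is better in total but worse at the third retrieval. So optimality cannot be proved by showing that a more balanced block stays more balanced.

## 3 Literature review and contributions

### 3.1 Yard Crane Scheduling

Galle, Barnhart and Jaillet (2018) choose the order of requests, the crane route and the stacking positions together. They minimize the current crane time plus $\gamma\sum_i\alpha_{x_i}$. Here $x$ is the resulting configuration, and
$$\alpha_z=z-\sum_{k=1}^z\frac1k$$
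is the expected number of blocking containers in a stack of height $z$. This term only estimates future relocations, since a relocated container may have to move again. Their evidence on the long-run quality of the resulting decisions is computational.

### 3.2 Container relocation problem

With a known retrieval order, minimizing relocations is NP-hard (Caserta et al., 2012). Galle et al. (2016) show that, for random orders known in advance, the expected optimum approaches the expected number of blocking containers, in ratio, as the number of stacks grows.

For an unknown order, Kim (1997) estimates the number of relocations under random pickups. Zehendner et al. (2017) determine the competitive ratio of leveling against an adversarial order. Borjian et al. (2015) ask whether the emptiest stack is the optimal destination when no information is available. Galle, Manshadi et al. (2018) conjecture that it is, on the basis of exact computations. In our notation, their conjecture says that leveling is optimal for $\sigma=\mathsf r^{|x|}$ among policies that relocate only blockers. We know of no earlier proof for any nontrivial range of block sizes.

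Several of our tools are classical. Propagating inequalities through a dynamic programming recursion is standard in queueing control (Koole, 2006). Our marked containers are second-class particles in the sense of interacting particle systems (Liggett, 1999). Related balancing theorems concern joining the shortest queue (Winston, 1977) and removing balls from bins (Correa et al., 2026). In neither model does a departure displace other items.

### 3.3 Contributions to the literature

All results assume uniformly random targets and count relocations.

1. If $Z\le7$ or $S\le4$, leveling is exactly optimal on every admissible instance (Theorem 1). This proves the conjecture for these blocks and extends it to storage requests and housekeeping moves.
2. For the same blocks, the model of Galle, Barnhart and Jaillet (2018) minimizes expected relocations when it is run one request at a time with a sufficiently large $\gamma$ (Corollary 1).
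3. For all $S$ and $Z$, leveling loses at most $(S+3)/4$ expected relocations per request (Theorem 2).

## 4 Exact optimality of leveling

We compare the costs of placing an extra container on two different stacks. Define
$$D_\sigma(x;A,B)=V_\sigma(x+e_A)-V_\sigma(x+e_B),\qquad U_\sigma(x;A,B)=1-D_\sigma(x;A,B).$$
Let $h=6$ if $S\ge5$, and $h=\infty$ if $S\le4$.

**Definition 1.** *A sequence $\sigma$ is regular if, for every suffix $\tau$ of $\sigma$ (including $\sigma$ itself), every $x$, and all stacks $A,B$ with $x_B\le x_A\le h$,*
$$0\le D_\tau(x;A,B)\le\frac{x_A}{x_A+x_B+1}. \tag{1}$$

In particular, regularity gives $|D_\tau(x;A,B)|\le1$ whenever both heights are at most $h$. We show by induction that every sequence is regular. The lower bound in (1) is the difficult part and requires control of second differences of $V_\sigma$.

### 4.1 Marked containers

An *event* at a configuration $x$ is either a storage or the retrieval of one specified container. The stack of the target is the *source*. The other stacks are *allowed*; in a storage, all stacks are allowed.

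Leveling fills the free allowed slots tier by tier. Let $z$ list the allowed heights before an event, let $t$ be their total afterwards, and put $P_w(z)=\sum_m\max(z_m,w)$. Then:

> $(*)$ If $P_w(z)\le t\le P_{w+1}(z)$, the allowed stacks higher than $w$ are unchanged, and all other allowed stacks end at height $w$ or $w+1$.

This determines the outcome up to a permutation of the stacks.

For a given event we use the following notation:

- $y$ is its outcome under leveling;
- $w$, the *water level*, is the smallest allowed height in $y$;
- $u$ and $v$ are distinct allowed stacks of height $w$ in $y$, except that $v=u$ if there is only one such stack.

Now put one or two extra containers, called *marks*, on top of $x$. We name a mark by its stack. A mark $A$ is *wet* in the event if $A$ is the source or $x_A\le w$, and *dry* otherwise. Two marks $A,B$ are *exceptional* if $A=B$, this stack is allowed, and $x_A=w$.

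**Lemma 1.** *Apply the event to a marked configuration. Up to a permutation of the stacks, its outcome is as follows.*

| Configuration | Condition | Outcome |
|---|---|---|
| $x+e_A$ | $A$ dry | $y+e_A$ |
| $x+e_A$ | $A$ wet | $y+e_u$ |
| $x+e_A+e_B$ | both dry | $y+e_A+e_B$ |
| $x+e_A+e_B$ | $A$ wet, $B$ dry | $y+e_u+e_B$ |
| $x+e_A+e_B$ | both wet, not exceptional | $y+e_u+e_v$ |
| $x+e_A+e_B$ | exceptional | $y+2e_u$ |

Write $[A]_x=V_\sigma(x+e_A)$ and $[A,B]_x=V_\sigma(x+e_A+e_B)$. Let $\sigma'$ be $\sigma$ without its first letter. A prime on a bracket means that $V_{\sigma'}$ is used.

For an expression $E$ built from brackets and an event $\varepsilon$ at $x$, let $E^\varepsilon$ be obtained by replacing each marked configuration by its outcome and $V_\sigma$ by $V_{\sigma'}$. If $\sigma$ begins with a storage, then $E=E^\varepsilon$ for the storage event. If it begins with a retrieval, then
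$$(|x|+1)\,D_\sigma(x;A,B)=x_A-x_B+\sum_\varepsilon D^\varepsilon, \tag{2}$$
$$(|x|+2)\,[A,B]_x=\sum_i\binom{x_i}{2}+x_A+x_B+[A]'_x+[B]'_x+\mathbf 1_{A=B}\,\theta(A)+\sum_\varepsilon[A,B]^\varepsilon . \tag{3}$$
The sums run over the $|x|$ retrieval events at $x$, and
$$\theta(A)=1-D_{\sigma'}(x;A,A^*),$$
where $A^*$ is a lowest stack of $x$ other than $A$.

To obtain these identities, note that a mark $A$ is a blocker in exactly $x_A$ events, and that the target may also be a mark. The term $\theta(A)$ appears because retrieving the lower of two marks on one stack sends the upper one to $A^*$.

### 4.2 Second differences

Consider two pairs of marks, $p_1,p_2$ and $q_1,q_2$, such that no $p$-mark shares a stack with a $q$-mark. Define
$$\Xi_\sigma(x;p_1,p_2;q_1,q_2)=[p_1,p_2]_x+[q_1,q_2]_x-\frac12\sum_{k,l\in\{1,2\}}[p_k,q_l]_x .$$
If $x_{p_1}=x_{p_2}$, symmetry gives
$$\Xi_\sigma=[p_1,p_2]_x+[q_1,q_2]_x-[p_1,q_1]_x-[p_1,q_2]_x. \tag{4}$$

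Every event is of one of three types. It is *neutral* if one pair is entirely dry. It is *absorbing* if at least three marks are wet. It is *crossing* if each pair has exactly one wet mark.

**Lemma 2.** *If $\sigma$ begins with a retrieval, then*
$$(|x|+2)\,\Xi_\sigma=\mathbf 1_{p_1=p_2}\theta(p_1)+\mathbf 1_{q_1=q_2}\theta(q_1)+\sum_\varepsilon\Xi^\varepsilon. \tag{5}$$
*For storage and retrieval events alike:*

*(a) If $\varepsilon$ is neutral, $\Xi^\varepsilon$ is $\Xi_{\sigma'}$ at $y$, with the wet marks moved as in Lemma 1.*

*(b) If $\varepsilon$ is absorbing, $\Xi^\varepsilon$ is the number of exceptional pairs times $\Delta=[u,u]'_y-[u,v]'_y$.*

*(c) If $\varepsilon$ is crossing, with dry marks $p$ and $q$, then $\Xi^\varepsilon=-\frac12\,\Xi_{\sigma'}(y;u,v;p,q)$.*

Note that $\Delta=D_{\sigma'}(y+e_u;u,v)$. If $\sigma'$ is regular and $w+1\le h$, then $\Delta\ge0$. Thus only crossing events contribute negatively. The next two lemmas bound the size of this contribution and its probability.

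**Lemma 3.** *Let $\sigma$ be regular. Suppose that $x_{p_1}=x_{p_2}<\min(x_{q_1},x_{q_2})$, that $q_1\ne q_2$, that $x_{q_1}=L\le3$, and that $x_{q_2}\le4$. Then*
$$\Xi_\sigma\le M(L):=\max\Big\{\frac12,\ \frac{L}{L+2}\Big\}.$$

**Lemma 4.** *Let $\sigma$ be regular, and suppose that $x_{p_1}=x_{p_2}<\ell:=\min(x_{q_1},x_{q_2})$.*

*(a) If $S\le4$, then $\Xi_\sigma\ge0$.*

*(b) If $S\ge5$ and $\max(x_{q_1},x_{q_2})\le4$, then $\Xi_\sigma\ge-(\ell+2)/25$.*

These bounds do not give convexity. They do give the following multiplicative substitute, which is enough.

**Lemma 5.** *Let $\sigma$ be regular, $A\notin\{B,C\}$, and $x_B<c:=x_A\le h-1$. If $S\ge5$, assume also that $x_C\le4$. Then*
$$U_\sigma(x+e_A;A,B)\le\Big(1+\frac1c\Big)\,U_\sigma(x+e_C;A,B).$$

### 4.3 Optimality

**Proposition 1.** *Every request sequence is regular.*

*Sketch of the proof.* Let $a=x_A>b=x_B$. By (2), it suffices to show that a sum of $a$ values of $U$, one for each target in $A$, is at least a sum of $b$ values, one for each target in $B$. We interpolate between the two sums by raising one stack from height $b$ to height $a$. By Lemma 5, the step from $c$ to $c+1$ multiplies the average term by at most $1+1/c$. These factors multiply to $a/b$, which is exactly the ratio of the numbers of terms. The full proof is in Appendix B. □

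**Theorem 1.** *Suppose that $Z\le7$ or $S\le4$. Then $V_\sigma(x)=\mathrm{OPT}_\sigma(x)$ for every admissible instance.*

*Proof.* Since $Z-1\le h$, Proposition 1 gives two facts about configurations with heights at most $Z$:

(i) $|V_\sigma(x)-V_\sigma(y)|\le d(x,y)$;

(ii) moving a container to a stack that is lower by at least two does not increase $V_\sigma$.

We show by induction on the length of $\sigma$ that every policy costs at least $V_\sigma(x)$. By (i), relocations made before the first request lower $V_\sigma$ by no more than they cost, so we may assume that there are none. If the request is a storage, a lowest stack minimizes $V_{\sigma'}(x+e_i)$ by (ii), and the induction hypothesis finishes the argument.

Suppose that the request is a retrieval, with the target on tier $j+1$ of stack $i$ under $k$ blockers. Let $x^\circ$ be $x$ with stack $i$ cut to height $j$. Say the policy makes $k'$ relocations and is in configuration $\tilde y$ just after the target leaves, so that $\tilde y_i=j$. Every blocker has moved, and so have at least $\sum_m(x^\circ_m-\tilde y_m)^+$ other containers.

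Choose an integer vector $z$ with $x^\circ\le z\le\max(x^\circ,\tilde y)$ and $|z|=|\tilde y|$. Then $d(z,\tilde y)\le k'-k$, and (i) gives
$$k+V_{\sigma'}(z)\le k'+V_{\sigma'}(\tilde y).$$
While some stack with $z_m>x^\circ_m$ exceeds another allowed stack by at least two, move a container from the former to the latter. This terminates because $\sum_m z_m^2$ decreases, and by (ii) it never increases $V_{\sigma'}$. By $(*)$, it ends at the leveling outcome $y$, up to a permutation. Hence
$$k+V_{\sigma'}(y)\le k'+V_{\sigma'}(\tilde y).$$
Apply the induction hypothesis at $\tilde y$ and average over the target. □

Leveling does not use $\sigma$, so it is optimal for all horizons at once. By conditioning on $\sigma$, the theorem also holds for random admissible sequences that are independent of the target draws and of the operator's decisions.

**Corollary 1.** *Suppose that $Z\le7$ or $S\le4$, and that the crane time needed to serve one request is at most $T$. Run the model of Galle, Barnhart and Jaillet (2018) one request at a time, with all allowed stacks available as destinations and $\gamma>Z(Z-1)T$. The resulting policy minimizes the expected number of relocations on every admissible instance.*

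*Proof.* Suppose that a stack receiving a container ends at least two higher than another allowed stack. Since $\alpha_{z+1}-\alpha_z=1-1/(z+1)$, redirecting one container lowers $\sum_i\alpha_{x_i}$ by at least $1/(Z(Z-1))$. After multiplication by $\gamma$, this outweighs any change in crane time. Every optimal solution therefore produces the leveling outcome up to a permutation, and Theorem 1 applies. □

## 5 A guarantee for blocks of any size

The negative terms in Section 4 arise because containers are indivisible. When stacks are made divisible, the value function becomes convex in all dimensions, and this gives a lower bound on $\mathrm{OPT}$.

Let $\Sigma_n=\{x\in\mathbb R_+^S:|x|=n\}$. Define $F_\sigma$ on $\Sigma_n$ recursively, with $F_\sigma=0$ for the empty sequence. If $\sigma$ begins with a storage, set
$$F_\sigma(x)=\min\{F_{\sigma'}(y):y\in\Sigma_{n+1},\ y\ge x\}.$$
If it begins with a retrieval, set
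$$G(x)=\min\{F_{\sigma'}(y):y\in\Sigma_{n-1},\ y\le x\},$$
$$H_{i,t}(x)=\min\{d(x,z)+G(z):z\in\Sigma_n,\ z_i\le t\},$$
$$F_\sigma(x)=\frac1n\sum_i\int_0^{x_i}H_{i,t}(x)\,dt-\frac12 .$$
In words, the material above a uniformly random point is moved away, and then one unit is removed wherever the operator prefers.

**Lemma 6.** *Each $F_\sigma$, and each associated $G$, is symmetric, convex, and 1-Lipschitz with respect to $d$.*

**Theorem 2.** *For any $S$ and $Z$, and any admissible instance with $N_s$ storage and $N_r$ retrieval requests,*
$$F_\sigma(x)\le\mathrm{OPT}_\sigma(x)\le V_\sigma(x)\le F_\sigma(x)+N_s+\frac{S+3}{4}\,N_r .$$

The proofs are in Appendix B. The error term does not depend on the heights. In contrast, a retrieval from a block holding $m$ containers costs every policy at least $(m/S-1)/2$ in expectation. For the problem of emptying a block of $n$ containers with $S$ fixed, it follows that $V_\sigma(x)/\mathrm{OPT}_\sigma(x)\to1$ as $n\to\infty$, uniformly over admissible instances.

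## 6 Conclusion

With uniformly random retrievals, leveling minimizes expected relocations in every block with at most seven tiers or at most four stacks. This holds for all initial configurations and all admissible interleavings of storage and retrieval. Any saving in travel time obtained by departing from leveling can therefore be measured against a known optimal relocation count.

We have not proved the conjecture when $Z\ge8$ and $S\ge5$. The height limit comes from Lemmas 3 and 4, which allow the water level to behave in the worst possible way at every step. Removing the limit seems to require a finer analysis of the water level. Optimal long-run policies for the total crane time also remain to be found.

## References

Borjian, S., Galle, V., Manshadi, V. H., Barnhart, C., and Jaillet, P. (2015). Container Relocation Problem: Approximation, asymptotic, and incomplete information. arXiv:1505.04229.

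Caserta, M., Schwarze, S., and Voß, S. (2012). A mathematical formulation and complexity considerations for the blocks relocation problem. *European Journal of Operational Research*, 219(1):96–104.

Correa, J., Kiwi, M., Livanos, V., Solan, E., and Solan, R. (2026). About a ball removal process on bins. arXiv:2602.12523.

Galle, V., Barnhart, C., and Jaillet, P. (2018). Yard Crane Scheduling for container storage, retrieval, and relocation. *European Journal of Operational Research*, 271(1):288–316.

Galle, V., Borjian Boroujeni, S., Manshadi, V. H., Barnhart, C., and Jaillet, P. (2016). An average-case asymptotic analysis of the Container Relocation Problem. *Operations Research Letters*, 44(6):723–728.

Galle, V., Manshadi, V. H., Borjian Boroujeni, S., Barnhart, C., and Jaillet, P. (2018). The Stochastic Container Relocation Problem. *Transportation Science*, 52(5):1035–1058.

Kim, K. H. (1997). Evaluation of the number of rehandles in container yards. *Computers & Industrial Engineering*, 32(4):701–711.

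Koole, G. (2006). Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems*, 1(1):1–76.

Liggett, T. M. (1999). *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer.

Winston, W. (1977). Optimality of the shortest line discipline. *Journal of Applied Probability*, 14(1):181–189.

Zehendner, E., Feillet, D., and Jaillet, P. (2017). An algorithm with performance guarantee for the Online Container Relocation Problem. *European Journal of Operational Research*, 259(1):48–62.

## A Notation summary

| Symbol | Meaning |
|---|---|
| $\sigma$, $\sigma'$ | request sequence, and the same sequence without its first letter |
| $V_\sigma$, $\mathrm{OPT}_\sigma$ | expected relocations under leveling and under an optimal policy |
| $D_\sigma$, $U_\sigma$ | difference between two placements, and $1-D_\sigma$ |
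| $[A,B]_x$, $[A,B]'_x$ | $V_\sigma$ and $V_{\sigma'}$ at $x+e_A+e_B$ |
| $y$, $w$ | outcome and water level of an event |
| $u$, $v$ | lowest allowed stacks after the event |
| $h$ | $6$ if $S\ge5$, and $\infty$ if $S\le4$ |

## B Technical proofs

### Proof of Lemma 1

Let $z$ and $t$ be as in $(*)$ for the unmarked event. Let $m_0\ge1$ be the number of allowed stacks of height $w$ in $y$. Then
$$P_w(z)\le t=P_{w+1}(z)-m_0 .$$
Suppose that there are $n_d$ dry marks and $n_w$ wet marks, and let $\hat z$ list the allowed heights with the marks included. The final allowed total is $\hat t=t+n_d+n_w$, and $P_w(\hat z)\le\hat t$.

Outside the exceptional case, no wet mark on an allowed stack is above tier $w+1$. Hence $P_{w+1}(\hat z)=P_{w+1}(z)+n_d$.

If $n_w\le m_0$, then $(*)$ applies to $\hat z$. The true and the claimed outcomes have the same allowed heights above $w+1$, all other allowed heights in $\{w,w+1\}$, and the same total. So they agree up to a permutation.

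If $n_w=2$ and $m_0=1$, all allowed slots up to tier $w+1$ are filled, and one more container goes on a stack of height $w+1$. The outcome is $y+2e_u$, and here $v=u$.

In the exceptional case, $P_{w+1}(\hat z)=P_{w+1}(z)+1\ge\hat t$. By $(*)$, the marked stack stays at height $w+2$, and the outcome is $y+2e_u$ up to a permutation. □

### Proof of Lemma 2

The coefficients of $\Xi$ sum to zero, and so do the coefficients of the terms containing any one mark. Hence (3) gives (5).

(a) Dry marks lie on stacks higher than $w$, so the two pairs still share no stack. A bracket containing one dry mark and one wet mark has the same value whether the wet mark is put on $u$ or on $v$. The claim now follows from Lemma 1.

(b) If all four marks are wet, each mixed bracket becomes $[u,v]'_y$. Each of the other two brackets becomes $[u,v]'_y$, plus $\Delta$ if its pair is exceptional.

Otherwise, say that only $q_2$ is dry. Two mixed brackets become $[u,v]'_y$ and the other two become $[u,q_2]'_y$. The bracket $[q_1,q_2]$ becomes $[u,q_2]'_y$. The bracket $[p_1,p_2]$ becomes $[u,v]'_y$, plus $\Delta$ if the pair is exceptional. In both situations only the terms $\Delta$ remain.

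(c) Lemma 1 gives
$$\Xi^\varepsilon=[u,p]'_y+[u,q]'_y-\tfrac12\big([u,v]'_y+[u,p]'_y+[u,q]'_y+[p,q]'_y\big).$$
By (4), this equals $-\frac12\Xi_{\sigma'}(y;u,v;p,q)$. □

### Proof of Lemma 3

By (4),
$$\Xi_\sigma=D_\sigma(x+e_{q_2};q_1,p_1)-D_\sigma(x+e_{p_1};q_1,p_2).$$
The last difference is nonnegative, because $p_2$ has height at most $L$ in $x+e_{p_1}$. Thus (1) gives $\Xi_\sigma\le L/(L+x_{p_1}+1)$, which proves the lemma when $x_{p_1}\ge1$.

For $x_{p_1}=0$, use induction on the length of $\sigma$; the empty sequence gives $\Xi_\sigma=0$. Write $M=M(L)\ge\frac12$. Both $p$-marks are wet in every event.

A neutral event preserves the hypotheses of the lemma, so $\Xi^\varepsilon\le M$. In an absorbing event, only the $p$-pair can be exceptional. If it is, then $w=0$ and $\Delta\le\frac12$ by (1). So $\Xi^\varepsilon\le M$ for every event, which settles the case of a storage.

For a retrieval, put $n=|x|+2$. If $p_1\ne p_2$, the $\theta$-terms in (5) are absent. If $p_1=p_2$ and $x$ has another empty stack, then $\theta(p_1)=1$. In both cases,
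$$n\,\Xi_\sigma\le1+(n-2)M\le nM.$$

It remains to treat the case where $p_1=p_2$ is the only empty stack. Then $\theta(p_1)\le2$, because $x_{p_1^*}\le L\le h$. There are at least two events with source $q_1$ or $q_2$, and they are absorbing. Each has $\Xi^\varepsilon=0$. Indeed, if the $p$-pair is exceptional, then $p_1$ is the only allowed stack of height $w=0$, so $u=v$ and $\Delta=0$. Therefore
$$n\,\Xi_\sigma\le2+(n-4)M\le nM. \qquad\square$$

### Proof of Lemma 4

We unfold Lemma 2 as a random process on configurations with four marks.

- At a storage request, apply the storage event.
- At a retrieval request in configuration $x$, apply each of the $|x|$ events with probability $1/(|x|+2)$. With the remaining probability $2/(|x|+2)$, *kill* the process.

Continue while the events are neutral and requests remain. By (5), $\Xi_\sigma$ is the expectation of the accumulated $\theta$-terms, each divided by the current $|x|+2$, plus the value $\Xi^\varepsilon$ of the first non-neutral event, if there is one.

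Under the assumptions of (b), marked stacks always have height at most $4$, as we check below. So in both parts, regularity makes the absorbing contributions nonnegative. It also makes the $\theta$-terms nonnegative, since $A^*$ is no higher than a stack of the other pair. Only a crossing event can contribute a negative amount.

**(a)** A crossing event requires the marks to be on four distinct stacks, so we may take $S=4$. We claim that whenever they are on four distinct stacks, one pair occupies two stacks of equal height, lower than the other two. That pair is then at the minimum height of the block. It is wet in every event, so no event is crossing.

The claim holds initially. After a neutral retrieval the source carries no mark, so at most three stacks are marked. Suppose that a neutral storage leaves four marked stacks. Then either a pair on a single stack has split, or four stacks were marked before and the lower pair was wet. In both cases, that pair ends on $u$ and $v$, below the dry pair. This proves the claim.

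**(b)** Throughout the process, the $p$-marks have height at most $\ell-1$, and each $q$-mark has at most its initial height. Here the height of a mark means the height of its stack in the unmarked configuration. To see this, note that a neutral event puts its wet marks below both marks of the dry pair. A wet $p$-mark therefore lands below $\ell$, and a wet $q$-mark lands below $\ell-1$.

In a crossing event, the dry $p$-mark has height between $w+1$ and $\ell-1$. So there is no crossing event if $\ell=1$. For $\ell\ge2$, Lemmas 2(c) and 3 give
$$\Xi^\varepsilon\ge-\tfrac12M(\ell-1).$$

Call an event a *hit* if its source carries a mark. We show that a crossing event cannot occur before the second hit. Consider two properties:

- (α) both $p$-marks are lower than both $q$-marks;
- (β) the two $p$-marks have equal height.

Under (α), an event whose source carries no $q$-mark can make a $q$-mark wet only by making both $p$-marks wet. Such an event is not crossing, and it preserves (α) if it is neutral.

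Under (β), an event whose source carries no $p$-mark makes both $p$-marks wet or both dry. Such an event is not crossing, and it preserves (β) if it is neutral.

Both properties hold initially, hence until the first hit. The first hit is not crossing, and if it is neutral it preserves one of them. That property excludes a crossing event until the next hit.

The heights of the four marks sum to at most $2(\ell-1)+\ell+4=3\ell+2$. So at every retrieval, the probability of a hit is at most $(3\ell+2)/2$ times the probability of being killed. Two hits therefore occur with probability at most $\big(\frac{3\ell+2}{3\ell+4}\big)^2$, and
$$\Xi_\sigma\ge-\frac{M(\ell-1)}2\Big(\frac{3\ell+2}{3\ell+4}\Big)^2 .$$
For $\ell=2,3,4$, the right side equals $-\frac4{25}$, $-\frac{121}{676}$ and $-\frac{147}{640}$. These are at least $-\frac4{25}$, $-\frac5{25}$ and $-\frac6{25}$, respectively. □

### Proof of Lemma 5

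We must show that
$$R:=\frac1c+[A,A]_x-[A,B]_x+\Big(1+\frac1c\Big)\big([B,C]_x-[A,C]_x\big)$$
is nonnegative. We use induction on the length of $\sigma$. For the empty sequence, $R=1/c$. Otherwise, consider an event $\varepsilon$ at $x$.

*Case 1: $A$ is dry.* Then $w<c$. By Lemma 1, $R^\varepsilon$ is the same expression for $\sigma'$ at $y$, with the wet marks among $B,C$ moved to height $w$. The hypotheses still hold, since $w\le c-1\le4$ when $S\ge5$. Hence $R^\varepsilon\ge0$.

*Case 2: $A$ and $B$ are wet.* The outcomes of $[A,A]$ and $[A,B]$ differ by $0$ or $\Delta$, and so do those of $[B,C]$ and $[A,C]$. A term $\Delta$ occurs only if $w=c$ or $w=x_B$, so it is nonnegative. Hence $R^\varepsilon\ge1/c$.

*Case 3: $A$ is wet and $B$ is dry.* Since $x_B<x_A$, the source is $A$. If $C$ is wet, then
$$R^\varepsilon=\frac1c+\frac1c\,D_{\sigma'}(y+e_u;B,v)\ge\frac1c .$$
If $C$ is dry, then (4), (1) and Lemma 4 give
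$$R^\varepsilon=\frac1c+\Xi_{\sigma'}(y;u,v;B,C)+\frac1c\,D_{\sigma'}(y+e_C;B,u)\ge\frac1c-\frac{x_B+2}{c^2}.$$
When $S\ge5$, we used $\ell\le x_B\le4$, $x_C\le4$ and $c\le5$.

Thus $R^\varepsilon\ge0$ unless the source is $A$, which settles the case of a storage. For a retrieval, (3) yields
$$(|x|+2)R=\frac{2+x_B-c-D_{\sigma'}(x;A,B)}{c}+\theta(A)+\Big(1+\frac1c\Big)\mathbf 1_{B=C}\,\theta(B)+\sum_\varepsilon R^\varepsilon .$$
The $c$ events with source $A$ contribute at least $1-(x_B+2)/c$ in total. Also $\theta(B)\ge0$, since $B$ and $B^*$ have height at most $c$. Therefore
$$(|x|+2)R\ge\theta(A)-\frac1c\,D_{\sigma'}(x;A,B).$$
Both $B$ and $A^*$ are lower than $A$. So (1) gives $\theta(A)\ge\frac1{c+1}$ and $D_{\sigma'}(x;A,B)\le\frac c{c+1}$. Hence $R\ge0$. □

### Proof of Proposition 1

The empty sequence is regular. Assume that $\sigma'$ is regular, and let $a=x_A$ and $b=x_B$ satisfy $b\le a\le h$. If $a=b$, then $D_\sigma=0$ by symmetry, so assume $a>b$. Put $\rho=a/(a+b+1)$.

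Consider an event whose source, if any, is neither $A$ nor $B$. If $A$ is wet, so is $B$, and $D^\varepsilon=0$. If $A$ is dry, the second mark ends at a height in $[b,a)$. In both cases
$$0\le D^\varepsilon\le\rho .$$
This proves (1) when $\sigma$ begins with a storage. From now on, suppose that it begins with a retrieval.

**Upper bound.** Events with source $A$ have $D^\varepsilon\le0$, because that mark lands on a lowest allowed stack. Events with source $B$ have $D^\varepsilon\le1$. By (2),
$$(|x|+1)D_\sigma\le a-b+b+(|x|-a-b)\rho=(|x|+1)\rho .$$

**Lower bound.** For $b\le c\le a$ and $0\le j\le a+b-1-c$, build a configuration $z^{c,j}$ from $x$ as follows. Set stack $A$ to height $j$ and stack $B$ to height $c$. Then place $a+b-1-c-j$ containers by leveling on the stacks other than $A$.

Let $u$ be a lowest stack of $z^{c,j}$ other than $A$, and define
$$T(c,j)=\begin{cases}U_{\sigma'}(z^{c,j};B,u)&\text{if $u$ has height less than $c$},\\ 1&\text{otherwise.}\end{cases}$$
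By regularity, $0\le T\le1$.

The event that cuts $A$ to height $j$ has $1+D^\varepsilon=T(b,j)$. After exchanging the names of $A$ and $B$, we see that the event that cuts $B$ to height $j$ has $1-D^\varepsilon=T(a,j)$. All other events have $D^\varepsilon\ge0$. So (2) gives
$$(|x|+1)D_\sigma\ge\sum_{j=0}^{a-1}T(b,j)-\sum_{j=0}^{b-1}T(a,j). \tag{6}$$
If $b=0$, we are done. Assume $b\ge1$.

We claim that, for $b\le c<a$ and $0\le j\le a+b-2-c$,
$$T(c+1,j)\le\Big(1+\frac1c\Big)\min\{T(c,j),\,T(c,j+1)\}. \tag{7}$$
Construct $z$ in the same way as $z^{c,j}$, but place one container fewer. Let $w,u,v$ be its water level and lowest stacks, with $A$ excluded.

If $w\ge c$, both terms in the minimum equal $1$, and (7) holds. If $w<c$, then $z_B=c$, and we may take
$$z^{c+1,j}=z+e_B,\qquad z^{c,j+1}=z+e_A,\qquad z^{c,j}=z+e_u .$$
Consequently,
$$T(c+1,j)=U_{\sigma'}(z+e_B;B,u)=U_{\sigma'}(z+e_B;B,v),$$
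$$T(c,j+1)=U_{\sigma'}(z+e_A;B,u),\qquad T(c,j)=U_{\sigma'}(z+e_u;B,v).$$
The last identity also holds when $v$ has height $c$ in $z+e_u$, because both sides then equal $1$.

Apply Lemma 5 to $\sigma'$ at $z$, first with the triple of stacks $(B,u,A)$ and then with $(B,v,u)$. Its hypotheses hold: $w<c\le h-1$, and both $j$ and $w$ are at most $a-2$, which is at most $4$ when $S\ge5$. This proves (7).

Let $\mu(c)$ be the average of $T(c,j)$ over $0\le j\le a+b-1-c$, and let $j^*$ maximize $T(c,\cdot)$. In (7), compare $T(c+1,j)$ with $T(c,j)$ when $j<j^*$, and with $T(c,j+1)$ when $j\ge j^*$. Every term of row $c$ is used exactly once, except a largest one. Removing a largest term does not raise the average, so
$$\mu(c+1)\le\frac{c+1}{c}\,\mu(c).$$
Multiplying over $c=b,\dots,a-1$ gives $b\,\mu(a)\le a\,\mu(b)$. The right side of (6) equals $a\mu(b)-b\mu(a)$, so it is nonnegative. □

### Proof of Lemma 6

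We use induction on the length of $\sigma$. Symmetry is clear. Partial minimization of a convex function over a convex set preserves convexity. So the storage value is convex, and so are $G$ and every $H_{i,t}$.

**Lipschitz property.** For a storage, if $y$ is feasible for $x$, then $y-x+x'$ is feasible for $x'$ and is at distance $d(x,x')$ from $y$.

For $G$, let $y$ be feasible for $x$, and choose $y'\in\Sigma_{n-1}$ with $\min(y,x')\le y'\le x'$. Then
$$d(y,y')\le\sum_m(y_m-x'_m)^+\le d(x,x').$$
So $G$ is 1-Lipschitz. Each $H_{i,t}$ is 1-Lipschitz by the triangle inequality. Moreover, $H_{i,t}(x)\ge G(x)$, with equality when $t\ge x_i$. Using signed integrals,
$$nF_\sigma(x)-nF_\sigma(x')\le n\,d(x,x')+\sum_i\int_{x'_i}^{x_i}H_{i,t}(x')\,dt .$$
The last sum is at most $G(x')\sum_i(x_i-x_i')=0$.

**Convexity for a retrieval.** Suppose that $x\pm\xi\in\Sigma_n$. For each $z\in\{x-\xi,x,x+\xi\}$,
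$$nF_\sigma(z)+\frac n2+\|\xi\|_1\,G(z)=\sum_i\int_0^{x_i+|\xi_i|}H_{i,t}(z)\,dt .$$
The right side is a convex function of $z$. Since $G$ is convex, the function $nF_\sigma+\delta G$ satisfies the midpoint inequality whenever $\|\xi\|_1\le\delta$. A continuous function with this local property is convex. Letting $\delta\downarrow0$ shows that $F_\sigma$ is convex. □

### Proof of Theorem 2

Both bounds are proved by induction on the length of $\sigma$.

**Lower bound.** By Lemma 6, relocations made before a request lower $F_\sigma$ by no more than they cost. For a storage, $F_\sigma(x)\le F_{\sigma'}(x+e_i)$ for every $i$.

For a retrieval from tier $j+1$ of stack $i$, suppose that a policy makes $k'$ relocations and ends in $\tilde y$. Fix a stack $m\ne i$. For $t\in[j,j+1]$, put
$$z=\tilde y+(t-j)e_i+(j+1-t)e_m .$$
Then $z_i=t$, $G(z)\le F_{\sigma'}(\tilde y)$, and $d(x,z)\le k'+j+1-t$. Hence
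$$\int_j^{j+1}H_{i,t}(x)\,dt-\frac12\le k'+F_{\sigma'}(\tilde y).$$
Averaging over the target gives $F_\sigma\le\mathrm{OPT}_\sigma$.

**Upper bound.** For a storage, the leveling outcome and the minimizer defining $F_\sigma(x)$ each exceed $x$ by one unit in total. They are within distance $1$, so this request adds at most $1$ to the error.

For a retrieval and $t<x_i$, let $z^t$ be obtained by cutting stack $i$ to height $t$ and pouring the removed material onto the other stacks, lowest first. We claim that
$$H_{i,t}(x)=x_i-t+G(z^t). \tag{8}$$

Given $z$ with $z_i\le t$, choose $z'\in\Sigma_n$ with $z'_i=t$ and $x_m\le z'_m\le\max(x_m,z_m)$ for $m\ne i$. Then $d(x,z)=x_i-t+d(z',z)$. Since $G$ is 1-Lipschitz, it suffices to minimize $G$ over vectors with $z'_i=t$ and $z'_m\ge x_m$ for $m\neq i$.

Among the minimizers, take one with the smallest sum of squares. Suppose that a raised stack is higher than another allowed stack. A small transfer between them gives a convex combination of $z'$ and a permutation of $z'$. This does not increase $G$ and lowers the sum of squares, a contradiction. So the minimizer is $z^t$, which proves (8).

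Now let the target be on tier $j+1$ of stack $i$, with $k=x_i-j-1$ blockers and leveling outcome $y$. Let $\bar y$ be obtained by cutting stack $i$ to height $j$ and pouring $k$ units onto the other stacks.

Where $\bar y$ has $m\le S-1$ stacks at a common height $w+\lambda$, with $0\le\lambda<1$, the configuration $y$ has $\lambda m$ of them at $w+1$ and the rest at $w$. Thus
$$d(y,\bar y)\le m\lambda(1-\lambda)\le\frac{S-1}{4}.$$
For $t\in[j,j+1)$, both $\bar y$ and the minimizer defining $G(z^t)$ lie below $z^t$ by one unit in total. They are therefore within distance $1$, and
$$F_{\sigma'}(y)\le G(z^t)+\frac{S+3}4 .$$
Since $\int_j^{j+1}(x_i-t)\,dt=k+\frac12$, identity (8) gives
$$k+F_{\sigma'}(y)\le\int_j^{j+1}H_{i,t}(x)\,dt-\frac12+\frac{S+3}4 .$$
Averaging over the target shows that a retrieval adds at most $(S+3)/4$ to the error. □
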